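# Posterior Consistency in Spatial Factor Models: An Exact Criterion for Misaligned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial factor models are fitted to outcomes recorded at different locations, with unknown loadings, noise covariance and spatial decays. The available criterion for posterior consistency covers only conjugate, separable models with complete data and known spatial parameters. We prove a necessary and sufficient criterion for the factor model itself, with arbitrary covariates. It holds for every sampling design if the loadings have full rank, and under a local sampling condition otherwise. Each linear combination of the regression coefficients contracts at exactly the rate available when the covariance is known. For Matérn factors, each noise covariance contracts at the inverse square root of the number of locations shared by its two outcomes. We also determine exactly when a coefficient has the same limiting posterior as under a known covariance. This can fail when there are fewer factors than outcomes.

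***Key words:*** Bernstein–von Mises theorem; contiguity; infill asymptotics; linear model of coregionalization; spatial misalignment.

## I. Introduction

Environmental surveys seldom record every variable at every location. A satellite product may report a vegetation index at one pixel, a reflectance at the next, and both at a third. Joint models let the outcomes inform one another, and it is natural to ask which of their parameters the data eventually determine.

Zhang and Banerjee (2020) developed a Bayesian linear model of coregionalization (BLMC) for such data. Their main theorem, which builds on Eicker (1963), says that the regression coefficients and the covariance matrix $\Sigma$ are posterior consistent if and only if the smallest eigenvalue of the generalized least squares information diverges. It is proved for two conjugate models. These have no misalignment, a separable covariance, and known correlation function and noise ratio, so the theorem does not cover the BLMC.

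Later work on infill asymptotics has mostly concerned the covariance of one outcome.

- Tang, Zhang and Banerjee (2021) studied the nugget, and Zhang, Tang and Banerjee (2023) studied conjugate posteriors with wrongly fixed spatial parameters.
- Li (2022) obtained the limiting posterior of the Matérn parameters without a nugget.
- Li, Sun and Zhu (2024) obtained contraction rates with a nugget. They assume stratified designs and smooth covariates, and exclude the regression coefficients.
- Castruccio (2026) established efficiency and posterior normality for the covariance parameters of a broad class of scalar fields, with the mean as a nuisance.

For regression coefficients, Datta and Stein (2025) characterized when the slope between two Gaussian fields is estimable. Jeong and Ghosal (2021) gave Bernstein–von Mises theorems with unknown covariance for independent groups of observations. We know of no consistency criterion for the BLMC.

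This article contributes (i) such a criterion, valid at every true parameter value; (ii) exact contraction rates, with no logarithmic loss; (iii) a necessary and sufficient condition for the known-covariance normal approximation; and (iv) an example showing that the criterion fails for reduced-rank loadings if the design is unrestricted.

We use tests and ratios of prior masses, as in Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000). The information about one parameter may diverge arbitrarily slowly relative to another, so we cannot afford any loss that grows with the sample size. The new ingredients are a single test and a volume bound that avoid such losses. The compactness argument behind (iii) is adapted from Stein (1990).

Section II describes the model and Section III states the results. Section IV gives examples and Section V discusses limitations. Proofs are in Appendices S.1 and S.2.

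## II. The multivariate spatial model

### I. The BLMC factor model

For $s\in\mathcal D\subset\mathbb R^d$, let
$$y(s)=\beta^\top x(s)+\Lambda^\top f(s)+\epsilon(s),$$
where $\beta$ is $p\times q$ and $\Lambda$ is $K\times q$. The factors $f_1,\dots,f_K$ are independent centered Gaussian processes with correlation functions $\rho_{\psi_1},\dots,\rho_{\psi_K}$, indexed by a set $\Psi$. The errors are independent $\mathrm N(0,\Sigma)$ vectors, independent of the factors.

The true law $\mathbb P_0$ has this form, with parameters $\beta_0$, $\Lambda_0$, $\Sigma_0\succ0$ and correlation indices in $\Psi$. It may have any finite number of factors, provided that $q_0=\operatorname{rank}\Lambda_0\le K$.

**(C) Correlations.** There is a continuous, strictly positive definite correlation function $\rho$, with reproducing kernel Hilbert space $H$ and $k_s=\rho(s,\cdot)$, such that for all $\psi\in\Psi$,
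$$\rho_\psi(s,s')=c_\psi^2\langle G_\psi k_s,k_{s'}\rangle_H,\qquad c\le c_\psi\le c^{-1},\qquad G_\psi\succeq cI,\qquad -\Delta\preceq G_\psi-I\preceq\Delta .$$
Here $c>0$ and the Hilbert–Schmidt operator $\Delta$ are fixed, and all quantities are measurable in $\psi$.

A single fixed $\rho$ satisfies (C). So does the *Matérn case*: $d\le3$, compact $\mathcal D$, known smoothness $\nu$, and unknown decays in a compact subset of $(0,\infty)$ (Remark S.7).

**(P) Prior.** The triple $(\beta,\Lambda,\Sigma)$ has a bounded, continuous, positive density on its whole parameter space, possibly improper. Independently, $(\psi_1,\dots,\psi_K)$ has any probability distribution on $\Psi^K$.

This includes the Matrix-Normal-Inverse-Wishart (MNIW) prior, with or without a flat prior on $\beta$. The decays may even be fixed at wrong values.

### II. Misaligned sampling

Let $s_1,s_2,\dots$ be distinct locations, each with a fixed nonempty set of recorded outcomes. Among the first $n$, let $\mathcal S_i$ be those at which outcome $i$ is recorded. Put $n_{ij}=|\mathcal S_i\cap\mathcal S_j|$ and assume that every $n_{ii}\to\infty$.

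Stack the recorded values in $Y$. Its mean is $Xb$, where $b=\operatorname{vec}\beta$, and its true covariance is $C_0$. The covariates are arbitrary, except that $X$ has full column rank for large $n$. Define
$$J=J(n)=X^\top C_0^{-1}X,\qquad \hat b=J^{-1}X^\top C_0^{-1}Y,\qquad O_n=\mathrm N(\hat b,J^{-1}).$$
The matrix $J(n)$ is nondecreasing in $n$. We call $O_n$ the *oracle posterior*, since it is the flat-prior posterior when $C_0$ is known.

**(D) Design.** One of the following holds.

- **(D1)** $q_0=q$.
- **(D2)** For some finite measure $\mu$ on $\mathcal D$, the eigenvalues of the integral operator of $\rho$ on $L^2(\mu)$ satisfy $\mu_l\gtrsim l^{-\alpha}$ for some $\alpha>0$. Moreover, for all large $n$, all $i$ and all $u\in H$,
$$n\int u^2\,d\mu\lesssim\|u\|_H^2+\sum_{s\in\mathcal S_i}u(s)^2 .$$

Condition (D1) places no restriction on the design. In the Matérn case, (D2) holds if one small cube receives a fixed share of the locations of each outcome, spread reasonably evenly (Remark S.8). No location needs to be shared by two outcomes.

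## III. On posterior consistency: exact rates and limiting shape

Limits of posterior quantities are taken in $\mathbb P_0$-probability. A scalar parameter $u$ has *exact rate* $r_n$ if, for every $m_n\to\infty$,
$$\Pi\big(r_n/m_n<|u-u_0|\le m_nr_n\mid Y\big)\to1 .$$
If $r_n$ is nonincreasing, such a parameter is posterior consistent if and only if $r_n\to0$.

Let the $q\times q_0$ matrix $U$ have orthonormal columns spanning the row space of $\Lambda_0$. For a pair $t=(\Sigma,M)$ of symmetric matrices, let $L(t)$ be the matrix obtained by evaluating $UMU^\top\rho(s,s')+\Sigma\,1\{s=s'\}$ at the recorded entries. With $|t|$ the Frobenius norm, put
$$|t|_n^2=|t|^2+\|C_0^{-1/2}L(t)C_0^{-1/2}\|_F^2,\qquad \tau_{ij}(n)=\max\{|\Sigma_{ij}|:|t|_n\le1\}.$$
The norm $|t|_n$ is nondecreasing in $n$. The quantity $\tau_{ij}$ is a regularized inverse-information standard error for $\Sigma_{ij}$.

**Theorem III.1.** *Assume (C), (P) and (D). The posterior is proper with probability tending to one, and the following hold.*

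*(a) For any Borel sets $\mathcal E_n$, possibly depending on the data,*
$$\Pi(b\in\mathcal E_n\mid Y)\to0\iff O_n(\mathcal E_n)\to0 .$$
*In particular, for any nonzero vectors $a_n$, the parameter $a_n^\top b$ has exact rate $(a_n^\top J^{-1}a_n)^{1/2}$.*

*(b) $\Sigma_{ij}$ has exact rate $\tau_{ij}(n)$. In the Matérn case, $\tau_{ij}(n)\asymp(1+n_{ij})^{-1/2}$.*

*(c) $\beta$ is posterior consistent if and only if $\lambda_{\min}\{J(n)\}\to\infty$. If $\mathcal D$ is compact, $\{\beta,\Sigma\}$ is posterior consistent if and only if*
$$\lambda_{\min}\{J(n)\}\to\infty\qquad\text{and}\qquad\min_{i,j}n_{ij}\to\infty .$$

Parts (a) and (b) remain informative when some coefficients, such as intercepts, are inconsistent. Remark S.9 identifies the consistent combinations. Remark S.10 treats diagonal $\Sigma$ and recovers the theorem of Zhang and Banerjee (2020) in probability.

Equal rates do not imply equal posteriors. Fix $a\ne0$ and put $\sigma_n^2=a^\top J^{-1}a$. The standardized oracle weights are $g=C_0^{-1}XJ^{-1}a/\sigma_n$. Let $g_i$ be the block of $g$ for outcome $i$, and define
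$$\eta_n=\frac1n\sum_{i=1}^q g_i^\top\rho(\mathcal S_i,\mathcal S_i)\,g_i .$$

**Theorem III.2.** *Assume (C), (P) and (D), with $\mathcal D$ compact if $q_0<q$, and suppose that $\sigma_n\to0$. Then*
$$\big\|\Pi(a^\top b\in\cdot\mid Y)-\mathrm N(a^\top\hat b,\sigma_n^2)\big\|_{\mathrm{TV}}\to0\iff\eta_n\to0 .$$
*If $q_0=q$, then $\eta_n\to0$ always holds.*

When $\eta_n\to0$, equal-tailed credible intervals therefore have the oracle length and the nominal coverage in the limit.

## IV. Illustrations

All three examples are in the Matérn case with $p=1$. Appendix S.2 gives the details.

**Example 1 (joint modeling restores consistency).** Take $q=2$, $K=1$ and $\Lambda_0=(1,1)$. Draw the locations uniformly on the unit square, and let $x$ indicate its left half. Record outcome 2 everywhere and outcome 1 only on the left half. Then $\beta_1$ is consistent under the BLMC, but inconsistent if outcome 1 is modeled alone.

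**Example 2 (failure of the oracle approximation).** Record all outcomes at uniform random locations in a cube. Suppose that $\Lambda_0v=0$ for a unit vector $v$, and let $x$ indicate a region of positive volume, as a land-cover covariate would. Then $\beta v$ has exact rate $n^{-1/2}$, but its posterior does not merge with the oracle posterior. It does merge if the covariate values are instead bounded, centered, i.i.d. and independent of the locations.

**Example 3 (condition (D) cannot be dropped).** Take $q=2$, $K=1$, the MNIW prior, a fixed exponential correlation on $[0,1]$, and $s_l=2^{-l}$. For even $l$, set $x=1$ and record both outcomes. For odd $l$, set $x=0$ and record only outcome 2. For almost every true parameter, both conditions in Theorem III.1(c) hold and yet $\beta_1$ is inconsistent.

## V. Summary and Discussion

The eigenvalue criterion remains exact with misalignment, a nonseparable covariance and unknown spatial parameters. On a compact domain, the noise covariance also requires each pair of outcomes to share infinitely many locations. Unknown loadings cost nothing in rate, although reduced rank can change the limiting posterior.

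We prove convergence in probability, not almost surely. In the Matérn case the smoothness must be known and common to the factors, and untruncated gamma priors on the decays are not covered. Nearest-neighbor approximations of the likelihood are not treated. Condition (D2) is sufficient for reduced-rank loadings, but we do not claim that it is necessary.

## S.1. Technical details and proofs for Section III

Throughout, $n$ is large. The symbol $\lesssim$ denotes an inequality, in the Loewner order for matrices, up to a constant free of $n$, of the parameter and of the radius $r$ below. The symbol $\lesssim_r$ allows dependence on $r$. We write $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm.

Complete $U$ to an orthogonal matrix $[U:V]$. Under (D1), take $U=I$ and omit all terms involving $V$. If $q_0=0$, omit those involving $U$. Put
$$A=\operatorname{diag}(c_{\psi_1},\dots,c_{\psi_K})\Lambda,\quad A_1=AU,\quad A_2=AV,\quad M=A_1^\top A_1,\quad t=(\Sigma,M).$$
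At the truth, these definitions give $A_2=0$ and $t_0=(\Sigma_0,M_0)$ with $M_0\succ0$.

Let $\theta=(A_1,A_2,\Sigma,\psi_1,\dots,\psi_K)$. Let $\pi$ be Lebesgue measure in $(A_1,A_2,\Sigma)$ times the prior of the $\psi$'s. By (P), the prior has a bounded density $w(b,\theta)$ with respect to $db\,\pi(d\theta)$. When $(b,A,\Sigma)$ ranges over a compact set, $w$ is bounded away from zero and uniformly continuous in $b$.

Let $P$ evaluate an element of $H^q$ at the recorded entries, so that $\|P\|_F^2\le nq$. Matrices act on powers of $H$ componentwise. Let $G=G_{\psi_1}\oplus\dots\oplus G_{\psi_K}$, and let $D(\Sigma)$ be the covariance of the recorded noise. Then
$$C_\theta=D(\Sigma)+PA^\top GAP^*,\qquad L(t)=D(\Sigma)+PUMU^\top P^*,$$
and $C_0\asymp L(t_0)\asymp I+PUU^\top P^*$. Define
$$\tilde L(t)=C_0^{-1/2}L(t)C_0^{-1/2},\qquad F_1=C_0^{-1/2}PUA_1^\top,\qquad F_2=C_0^{-1/2}PVA_2^\top .$$
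Then $\|\tilde L(t)\|\lesssim|t|$, $\|F_1\|\lesssim\|A_1\|$ and $\|F_2\|_F\lesssim\sqrt n\|A_2\|$. The matrix $T_\theta=C_0^{-1/2}C_\theta C_0^{-1/2}$ satisfies
$$T_\theta=\bar T_\theta+F_1GF_2^*+F_2GF_1^*+F_2GF_2^*,\qquad \bar T_\theta=\tilde L(t)+F_1(G-I)F_1^*. \tag{S.1}$$
At the truth, both $T$ and $\bar T$ equal $I$. Set
$$\kappa=1+\|\Sigma\|_F+\|A_1\|_F^2+n\|A_2\|_F^2,\qquad\delta=\max\{|t-t_0|_n,\ n\|A_2\|_F^2\}.$$
Condition (C) bounds $\|G-I\|_F$, so (S.1) gives
$$\|T_\theta\|\lesssim\kappa,\qquad\|T_\theta-I-\tilde L(t-t_0)\|_F\lesssim\kappa,\qquad\kappa\lesssim1+\delta. \tag{S.2}$$

For $r\ge1$, let $B_r=\{\delta\le r\}$ and $\Theta_r=B_r\cap\{\Sigma\succeq I/r,\ M\succeq I/r\}$. On $\Theta_r$,
$$\|T_\theta-I\|_F\lesssim_r1,\qquad T_\theta\gtrsim_r I. \tag{S.3}$$
For the second bound, write $PUA_1^\top=PA^\top-PVA_2^\top$ and note that $\|PVA_2^\top\|\lesssim_r1$. This gives $I+PUU^\top P^*\lesssim_r I+PA^\top GAP^*\lesssim_r C_\theta$.

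**Lemma S.1.** *Let $\omega(M)=(\det M)^{-3/4}1\{M\succ0\}$. The average of $\omega$ over any box $\{|M_{ij}-M_{0,ij}|\le h_{ij},\ i\le j\}$ is bounded by a constant depending only on $M_0\succ0$.*

*Proof.* Use induction on the order of $M$, with $\omega=1$ for the empty matrix. If every $h_{ij}$ is at most a small constant $h_0$, then $M\succeq M_0/2$ on the box. Otherwise choose $h_{ij}>h_0$ and average first over $x=M_{ij}$. Subscripts with a minus sign denote deleted rows and columns.

If $i=j$, then $\det M=(x-x_0)\det M_{-i}$ for some $x_0$ free of $x$. The average is at most $4(2h_0)^{-3/4}\omega(M_{-i})$.

If $i\ne j$, the Schur complement formula gives
$$\det M=\det M_{-ij}\,\{z-(x-x_0)^2\},\qquad z=\frac{\det M_{-i}\det M_{-j}}{(\det M_{-ij})^2}.$$
Since $\int(z-x^2)_+^{-3/4}dx$ is a constant times $z^{-1/4}$, the average is at most a constant times
$$h_0^{-1}\{\omega(M_{-ij})\,\omega(M_{-i})\,\omega(M_{-j})\}^{1/3}\le h_0^{-1}\{\omega(M_{-ij})+\omega(M_{-i})+\omega(M_{-j})\}.$$
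In both cases the induction hypothesis completes the proof. ∎

Under (D2), write $\mathcal R\varphi=\int\varphi(s)k_s\,\mu(ds)$. Let $\Phi_l\subset L^2(\mu)$ be the span of the first $l$ eigenfunctions. Then $\|\mathcal R\varphi\|_H^2\ge\mu_l\|\varphi\|^2$ on $\Phi_l$.

**Lemma S.2.** *Under (D2), there is a linear map $W$ from $L^2(\mu)^q$ to the data space such that*
$$\|W\varphi\|+\|P^*W\varphi-\mathcal R\varphi\|\lesssim n^{-1/2}\|\varphi\|.$$

*Proof.* Treat each outcome separately. Give $H$ the inner product $\langle u,u'\rangle_H+\sum_{s\in\mathcal S_i}u(s)u'(s)$. By (D2), the functional $u\mapsto\int\varphi u\,d\mu$ has a Riesz representer $u_\varphi$ of norm $O(n^{-1/2}\|\varphi\|)$. It satisfies
$$\mathcal R\varphi=u_\varphi+\sum_{s\in\mathcal S_i}u_\varphi(s)k_s .$$
Take $W\varphi=(u_\varphi(s))_{s\in\mathcal S_i}$. ∎

**Lemma S.3.** *Let $\bar\pi=\pi/\pi(B_1)$. There is a constant $m_1$ such that, for $R\ge r\ge1$,*
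$$\bar\pi(B_r)\lesssim r^{m_1},\qquad\bar\pi(B_r\setminus\Theta_R)\lesssim_r R^{-1/3}.$$

*Proof.* The constraint on $A_2$ contributes a separate volume factor, proportional to a power of $r$. By the Wishart Jacobian, $dA_1$ induces a constant times $(\det M)^\gamma dM$, where $\gamma=(K-q_0-1)/2\ge-1/2$.

Let $E_r$ be the ellipsoid $\{|t-t_0|_n\le r\}$, with volume $|E_r|=r^{\dim t}|E_1|$. Let $E_r^+$ be its part on which $\Sigma$ and $M$ are positive definite. Since $|t|\le|t|_n$, a fixed small homothetic copy of $E_1$ lies in a fixed compact subset of the open cone. Hence
$$\int_{E_1^+}(\det M)^\gamma dt\gtrsim|E_1|. \tag{S.4}$$
We claim that, for some constant $m_2$,
$$\int_{E_r^+}(\det M)^{3\gamma/2}dt\lesssim r^{m_2}|E_1|. \tag{S.5}$$
This is immediate if $\gamma\ge0$. Suppose then that $\gamma=-1/2$, so that the integrand is $\omega(M)$.

*Case (D1).* Here $C_0\asymp I+PP^*$, which is block diagonal by outcome. Thus $|t|_n^2$ is comparable to a sum over $i\le j$ of positive definite quadratic forms in $(\Sigma_{ij},M_{ij})$. Complete each square with respect to $\Sigma_{ij}$. This places $E_r$ inside a sheared box of comparable volume. Its sections at fixed $M$ all have the same volume, and its projection on $M$ is a box centered at $M_0$. Lemma S.1 gives (S.5).

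*Case (D2).* Let $r\le n^{1/3}$ and $t\in E_r^+$. Suppose that $v^\top Mv\le v^\top M_0v/16$ for some unit vector $v$. Choose $l\gtrsim n^{1/(3\alpha)}$ with $\mu_l\ge n^{-1/3}$. For $\varphi\in\Phi_l$ and $z=W(Uv\,\varphi)$, Lemma S.2 gives
$$z^\top L(t)z\le2(v^\top Mv)\|\mathcal R\varphi\|^2+O(r/n)\|\varphi\|^2,$$
$$z^\top L(t_0)z\ge\tfrac12(v^\top M_0v)\|\mathcal R\varphi\|^2-O(1/n)\|\varphi\|^2 .$$
Therefore $z^\top L(t)z\le z^\top L(t_0)z/2$ on a subspace of dimension $l$. This forces $r\ge\|\tilde L(t-t_0)\|_F\gtrsim\sqrt l$.

It follows that, for some small $c'>0$, we have $M\succeq M_0/16$ throughout $E_r^+$ whenever $r\le n^{c'}$. This proves (S.5) for such $r$. If $r>n^{c'}$, Lemma S.1 applied to a cube bounds the integral by $O(r^{\dim t})$. Also $|t|_n\lesssim\sqrt n|t|$, so $|E_1|\gtrsim n^{-\dim t/2}\ge r^{-\dim t/(2c')}$. Thus (S.5) holds again.

By (S.5) and Hölder's inequality, every measurable $F\subset E_r^+$ satisfies
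$$\int_F(\det M)^\gamma dt\lesssim r^{m_2}|F|^{1/3}|E_1|^{2/3}.$$
Taking $F=E_r^+$ and using (S.4) proves the first assertion.

The set $E_r^+$ is convex. Its subset $\varepsilon t_0+(1-\varepsilon)E_r^+$ omits a fraction $O(\varepsilon)$ of its volume and satisfies $\Sigma\succeq\varepsilon\Sigma_0$ and $M\succeq\varepsilon M_0$. Take $\varepsilon$ to be a suitable constant times $1/R$ and let $F$ be the omitted part. This proves the second assertion. ∎

Let $\Gamma$ project onto the orthogonal complement of the columns of $C_0^{-1/2}X$, and put $\zeta=\Gamma C_0^{-1/2}Y$. Its law under $\theta$ is $\mathrm N(0,\Gamma T_\theta\Gamma)$, whatever the value of $b$. Every *contrast*, meaning $z^\top Y$ with $X^\top z=0$, is a function of $\zeta$.

**Lemma S.4.** *For every $\varepsilon>0$ and integer $m\ge1$, there are events $\mathcal A_n$ determined by $\zeta$ such that*
$$\mathbb P_0(\mathcal A_n)\ge1-\varepsilon,\qquad\mathbb P_\theta(\mathcal A_n)\lesssim(1+\delta)^{-m}\quad\text{for all }\theta .$$
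*The implied constant depends on $\varepsilon$ and $m$.*

*Proof.* **Step 1: contrasts.** Put $l=4m$. For each outcome $i$, fix $l$ linearly independent contrasts of its first $l+p$ observations. Since $\rho$ is strictly positive definite, their covariance under $\theta$ is $\gtrsim(\Sigma_{ii}+\|A_{\cdot i}\|^2)I$. For some $i$, this is $\gtrsim(\|\Sigma\|+\|A\|^2)I$.

If $q_0<q$, add $l$ contrasts for each column $v$ of $V$. Choose orthonormal functions $\varphi_1,\dots,\varphi_l\in\Phi_{l+pq}$ with $X^\top W(v\varphi_j)=0$, and use the vectors $\sqrt n\,W(v\varphi_j)$. Their variances under $\mathbb P_0$ are bounded, by Lemma S.2 and $U^\top v=0$. For $\varphi$ in their span and $z=\sqrt n\,W(v\varphi)$,
$$(z^\top C_\theta z)^{1/2}\gtrsim\|AP^*z\|\ge\big\{\sqrt{n\mu_{l+pq}}\,\|Av\|-O(\|A\|)\big\}\|\varphi\| .$$
If $\sqrt n\|A_2\|$ exceeds a large constant times $\|A\|$, one of these groups therefore has covariance $\gtrsim n\|A_2\|^2I$. Otherwise $\kappa\lesssim1+\|\Sigma\|+\|A\|^2$.

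In all cases, some group of $l$ contrasts has covariance $\gtrsim\kappa I$, unless $\kappa$ is bounded. Let $\mathcal A'$ be the event that all the contrasts are bounded by a constant chosen so that $\mathbb P_0(\mathcal A')\ge1-\varepsilon/2$. Bounding the Gaussian density by its maximum gives $\mathbb P_\theta(\mathcal A')\lesssim\kappa^{-2m}$.

**Step 2: quadratic forms.** Let $N_1,N_2,\dots$ be a Frobenius-orthonormal basis of the range of $\tilde L$, whose dimension is bounded. Define vectors $Q$ and $\bar Q$ by
$$Q_j=\zeta^\top N_j\zeta-\operatorname{tr}(N_j\Gamma),\qquad\bar Q_j=\operatorname{tr}\{N_j\tilde L(t-t_0)\}.$$
Under $\mathbb P_0$, each $Q_j$ has mean zero and variance at most 2. Let $\mathcal A''$ bound $\|Q\|$ by a constant chosen so that $\mathbb P_0(\mathcal A'')\ge1-\varepsilon/2$.

The matrix $\Gamma(T_\theta-I)\Gamma-(T_\theta-I)$ has rank at most $2pq$ and norm $O(\kappa)$. Hence (S.2) gives $\mathbb E_\theta Q_j=\bar Q_j+O(\kappa)$. Also $\operatorname{Var}_\theta Q_j\le2\|T_\theta\|^2\lesssim\kappa^2$. All moments of a centered Gaussian quadratic form are controlled by its variance, so
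$$\mathbb E_\theta\|Q-\bar Q\|^{2m}\lesssim\kappa^{2m}.$$
Since $\|\bar Q\|=\|\tilde L(t-t_0)\|_F$, on $\mathcal A''$ we have $1+\delta\lesssim\|Q-\bar Q\|+\kappa$. Markov's inequality gives $\mathbb P_\theta(\mathcal A'')\lesssim\{\kappa/(1+\delta)\}^{2m}$.

Take $\mathcal A_n=\mathcal A'\cap\mathcal A''$. Its probability is at most the geometric mean of the two bounds, in which $\kappa$ cancels. ∎

We now compare two laws for $(Y,b,\theta)$. In both, $Y\sim\mathbb P_0$. Under $\mathbb Q_n$, the pair $(b,\theta)$ is drawn from the posterior, defined arbitrarily if it is improper. Under $\mathbb S_{n,r}$, we draw $b\sim O_n$ and, independently of $(Y,b)$, draw $\theta\sim\pi(\cdot\mid\Theta_r)$. By Lemma S.3, there is $r_1$ such that $1/2\le\bar\pi(\Theta_r)\lesssim_r1$ for all $r\ge r_1$.

**Theorem S.5.** *The posterior is proper with probability tending to one. For any events $\mathcal F_n$, we have $\mathbb Q_n(\mathcal F_n)\to0$ if and only if $\mathbb S_{n,r}(\mathcal F_n)\to0$ for every $r\ge r_1$.*

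*Proof.* Put $e=C_0^{-1/2}(Y-Xb)$. Let $\ell=\ell_\theta(e)$ be the density of $\mathrm N(0,T_\theta)$ relative to $\mathrm N(0,I)$. The posterior is
$$Z^{-1}w\,\ell\,O_n(db)\,\bar\pi(d\theta),\qquad Z=\iint w\,\ell\,dO_n\,d\bar\pi .$$
If $Y\sim\mathbb P_0$ and $b\sim O_n$, then $e\sim\mathrm N(0,I)$ and $\zeta=\Gamma e$. Thus, for any measurable set $F$ of values of $\theta$,
$$\mathbb E_0\Big[1_{\mathcal A_n}\iint_{\theta\in F}w\,\ell\,dO_n\,d\bar\pi\Big]\lesssim\int_F\mathbb P_\theta(\mathcal A_n)\,d\bar\pi. \tag{S.6}$$
Use Lemma S.4 with $m\ge m_1+1$, and sum over dyadic shells in $\delta$ using Lemma S.3. The right side of (S.6) is bounded when $F$ is the whole space. Hence $Z=O_{\mathbb P_0}(1)$, and $Z<\infty$ with probability tending to one. When $F=\Theta_R^c$, the right side is
$$\lesssim r^{-1}+\bar\pi(B_r\setminus\Theta_R)\qquad\text{for every }r\le R. \tag{S.7}$$

Now work under $\mathbb S_{n,r}$. Let $\lambda_j$ be the eigenvalues of $T_\theta$. Given $\theta$,
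$$\mathbb E\log\ell=-\tfrac12\sum_j(\log\lambda_j+\lambda_j^{-1}-1),\qquad\operatorname{Var}\log\ell=\tfrac12\sum_j(\lambda_j^{-1}-1)^2,$$
$$\mathbb E\,\ell\log\ell=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j).$$
By (S.3), all three are bounded on $\Theta_r$. So $\log\ell$ is tight and $\ell$ is uniformly integrable. Also $b-b_0\sim\mathrm N(0,2J^{-1})$ is tight, so $\log w$ is tight.

Since $Z\ge\frac12\mathbb E_{\mathbb S_{n,r}}(w\ell\mid Y)$, it follows that $1/Z=O_{\mathbb P_0}(1)$. Combining this with (S.6) and (S.7) gives
$$\lim_{R\to\infty}\limsup_n\mathbb Q_n(\theta\notin\Theta_R)=0. \tag{S.8}$$

On $\{\theta\in\Theta_r,\ Z<\infty\}$, the density of $\mathbb Q_n$ relative to $\mathbb S_{n,r}$ is $\bar\pi(\Theta_r)w\ell/Z$. Its logarithm is tight under $\mathbb S_{n,r}$, which proves the "only if" part. Conversely, for each $z>0$,
$$\mathbb Q_n(\mathcal F_n,\ \theta\in\Theta_r,\ z\le Z<\infty)\lesssim_r z^{-1}\mathbb E_{\mathbb S_{n,r}}(\ell\,1_{\mathcal F_n}).$$
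If $\mathbb S_{n,r}(\mathcal F_n)\to0$, the right side tends to zero by uniform integrability. Let $z\to0$ and $r\to\infty$, using (S.8). ∎

**Lemma S.6.** *We always have $\tau_{ij}\gtrsim(1+n_{ij})^{-1/2}$. If $\mathcal D$ is compact and $n_{ij}\to\infty$, then $\tau_{ij}\to0$. In the Matérn case, $\tau_{ij}\lesssim(1+n_{ij})^{-1/2}$.*

*Proof.* For the first claim, take $M=0$ and $\Sigma_{ij}=\Sigma_{ji}=1$, with all other entries zero. Then $|t|_n^2\lesssim1+n_{ij}$, because $C_0\gtrsim I$.

Since $\tau_{ij}\le1$, we may assume for the other claims that $m=n_{ij}\to\infty$. Let $\mathcal S=\mathcal S_i\cap\mathcal S_j$, and let $d_1,\dots,d_m$ be the eigenvalues of $\rho(\mathcal S,\mathcal S)$. Restrict $L(t)$ to the rows of outcome $i$ and the columns of outcome $j$ at $\mathcal S$. Since $C_0\lesssim I+PP^*$, this gives
$$\sum_{l=1}^m x_l^2\lesssim|t|_n^2,\qquad x_l=\frac{\Sigma_{ij}+d_l(UMU^\top)_{ij}}{1+d_l}. \tag{S.9}$$
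We use the following consequence of Ky Fan's principle. If $m'$ orthonormal vectors each satisfy $z^\top\rho(\mathcal S,\mathcal S)z\le\varepsilon$, then at least $m'/2$ eigenvalues are at most $2\varepsilon$.

*Compact domain.* Fix $\varepsilon\in(0,1)$. For large $m$, there are $m/3$ disjoint pairs of locations with $1-\rho(s,s')\le\varepsilon$. Their normalized differences show that at least $m/6$ eigenvalues are at most $2\varepsilon$. Then (S.9) gives $\tau_{ij}\lesssim m^{-1/2}+\varepsilon$.

*Matérn case.* Let $j_0$ exceed by one the dimension of the polynomials of degree at most $\lfloor\nu\rfloor$. Let $r(s)$ be the smallest radius of a closed ball about $s$ containing $j_0$ points of $\mathcal S$. Let $h$ be a median of $r(s)$ over $\mathcal S$.

Among the points with $r(s)\le h$, choose a maximal set of centers more than $2h$ apart. Assign each point of $\mathcal S$ within $2h$ of a center to its nearest center. Each resulting cell has at least $j_0$ points and diameter at most $4h$, and the cells cover at least $m/2$ points. Splitting the cells gives at least $m/(4j_0)$ disjoint groups of $j_0$ points.

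Each group supports a unit vector $z$ that annihilates the polynomials above. By Taylor expansion in the spectral representation,
$$z^\top\rho(\mathcal S,\mathcal S)z\lesssim\int\min\{1,(h\|\xi\|)^{2\lfloor\nu\rfloor+2}\}\,\|\xi\|^{-2\nu-d}d\xi\lesssim h^{2\nu}.$$
Thus a fixed fraction of the eigenvalues are at most $c_1h^{2\nu}$, for some constant $c_1$.

Next consider the points with $r(s)\ge h$, of which there are at least $m/2$. A set of diameter less than $h$ contains fewer than $j_0$ of them. Hence $h\to0$. Also, for each fixed $R\ge1$, these points have an $Rh$-separated subset of size $\gtrsim m/R^d$.

A Matérn matrix on points separated by $h'\le1$ has smallest eigenvalue $\gtrsim h'^{\,2\nu}$ (Wendland 2005, Theorem 12.3). Take $R$ large and use interlacing. A fixed fraction of the eigenvalues are then at least $2c_1h^{2\nu}$.

Pair small eigenvalues $d_l\le c_1h^{2\nu}\le1$ with large ones $d_{l'}\ge2c_1h^{2\nu}$. For each pair,
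$$|\Sigma_{ij}|=\frac{|d_{l'}(1+d_l)x_l-d_l(1+d_{l'})x_{l'}|}{d_{l'}-d_l}\le4|x_l|+3|x_{l'}| .$$
Summing the squares over disjoint pairs and using (S.9) gives $m\Sigma_{ij}^2\lesssim|t|_n^2$. ∎

**Proof of Theorem III.1.** Apply Theorem S.5 to the events $\{b\in\mathcal E_n\}$. Their probabilities under $\mathbb Q_n$ and $\mathbb S_{n,r}$ are $\mathbb E_0\Pi(b\in\mathcal E_n\mid Y)$ and $\mathbb E_0O_n(\mathcal E_n)$. This proves the equivalence in (a). The rate follows because $a_n^\top(b-b_0)\sim\mathrm N(0,2a_n^\top J^{-1}a_n)$ under $\mathbb S_{n,r}$.

Under $\mathbb S_{n,r}$, we have $|\Sigma_{ij}-\Sigma_{0,ij}|\le r\tau_{ij}$. By (S.4), the density of $t$ is at most a constant, depending on $r$, times the uniform density on $E_r$. Under that uniform law, $(\Sigma_{ij}-\Sigma_{0,ij})/(r\tau_{ij})$ is distributed as one coordinate of a uniform point in the unit ball. Hence
$$\mathbb S_{n,r}(|\Sigma_{ij}-\Sigma_{0,ij}|\le\varepsilon\tau_{ij})\lesssim_r\varepsilon .$$
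Theorem S.5 and Lemma S.6 now give (b).

Part (c) follows from (a), (b) and Lemma S.6, since all diagonal entries of $J^{-1}$ tend to zero exactly when $\lambda_{\min}(J)\to\infty$. ∎

**Proof of Theorem III.2.** Put $u=C_0^{1/2}g$, a unit vector, and $h_n=U^\top P^*g$, which is bounded in $H^{q_0}$. Then
$$\eta_n=n^{-1}\|P^*g\|^2=n^{-1}\|V^\top P^*g\|^2+O(n^{-1}).$$
In particular, $\eta_n$ is bounded, and $\eta_n\to0$ if $q_0=q$.

**Step 1: the oracle weights converge weakly to zero.** The matrices $J^{-1}$ decrease to a limit $\Omega$ with $\Omega a=0$. Therefore
$$\|J^{-1}a\|/\sigma_n\le\|J^{-1}-\Omega\|^{1/2}\to0. \tag{S.10}$$
So each coordinate of $C_0g=XJ^{-1}a/\sigma_n$ tends to zero.

Let $\mathcal G$ be the completion of the finitely supported weight vectors under the inner product $z^\top C_0z'$. Then $g\to0$ weakly in $\mathcal G$. The map $z\mapsto U^\top P^*z$ is bounded on $\mathcal G$, so $h_n\to0$ weakly too.

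**Step 2: uniform limits on $\Theta_r$.** We show that
$$\|(\bar T_\theta-I)u\|\to0,\qquad\|F_2GF_1^*u\|\to0. \tag{S.11}$$
We have $F_1^*u=A_1h_n$. By (C) and compactness of $\Delta$,
$$\|(G-I)A_1h_n\|\lesssim_r\|\Delta^{1/2}h_n\|\to0 .$$
The same holds at the truth. If $q_0<q$, the set $\{k_s:s\in\mathcal D\}$ is compact in $H$, and so
$$\|F_2A_1h_n\|\lesssim_r\sup_s\|h_n(s)\|\to0 .$$
This proves the second limit in (S.11).

For the first, it remains to show that $\tilde L(t_n)u\to0$ whenever $|t_n|_n\le r$. Passing to a subsequence, assume that $t_n\to t_*$. The form $L(t_*)$ defines a bounded operator on $\mathcal G$. Its compression to the first $n'$ locations has Hilbert–Schmidt norm at most $|t_*|_{n'}$, and
$$|t_*|_{n'}=\lim_n|t_n|_{n'}\le r\qquad\text{for every }n' .$$
The operator is therefore compact, and Step 1 gives $\tilde L(t_*)u\to0$. Finally, $\|\tilde L(t_n-t_*)\|\lesssim|t_n-t_*|\to0$. This proves (S.11).

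**Step 3: the conditional posterior.** Write
$$\xi=u^\top e=a^\top(\hat b-b)/\sigma_n,\qquad b^\perp=b+\xi J^{-1}a/\sigma_n,\qquad e^\perp=e-\xi u .$$
The vector $e^\perp$ is a function of $(Y,b^\perp)$. Given $(Y,b^\perp,\theta)$, the posterior of $\xi$ is proportional to $w$ times the normal law with variance and mean
$$v_*=(u^\top T_\theta^{-1}u)^{-1},\qquad m_*=-v_*\,u^\top T_\theta^{-1}e^\perp .$$
Under $\mathbb S_{n,r}$, the triple $(m_*,v_*,b^\perp)$ is tight. By (S.10) and the properties of $w$, this conditional posterior approaches $\mathrm N(m_*,v_*)$ in total variation, in probability. Theorem S.5 transfers that statement to $\mathbb Q_n$.

**Step 4: sufficiency.** On $\Theta_r$, we have $\|F_2^*u\|^2=\|A_2V^\top P^*g\|^2\le r\eta_n$. If $\eta_n\to0$, then (S.1), (S.3) and (S.11) give $T_\theta^{-1}u-u\to0$ uniformly on $\Theta_r$.

Hence $(m_*,v_*)\to(0,1)$ in probability under each $\mathbb S_{n,r}$, and so under $\mathbb Q_n$. Integrating the conditional posterior in Step 3 proves the approximation.

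**Step 5: necessity.** We first show that $v_*\ge1-o(1)$ uniformly on $\Theta_r$, whatever the behavior of $\eta_n$. With $\tilde D=C_0^{-1/2}D(\Sigma)C_0^{-1/2}$, we have
$$T_\theta=\tilde D+(F_1+F_2)G(F_1+F_2)^*,\qquad\bar T_\theta=\tilde D+F_1GF_1^* .$$
Put $u'=\tilde Du+(F_1+F_2)GF_1^*u$. The Cauchy–Schwarz inequality gives, for every $z$,
$$(z^\top u')^2\le(z^\top T_\theta z)(u^\top\bar T_\theta u).$$
Thus $u'^\top T_\theta^{-1}u'\le u^\top\bar T_\theta u$. By (S.11), $u'=u+o(1)$ and the right side tends to 1. With (S.3), this proves the claim. By Theorem S.5, $(1-v_*)_+\to0$ in $\mathbb Q_n$-probability.

Suppose now that the oracle approximation holds. Then $\xi$ is asymptotically standard normal under $\mathbb Q_n$. By Step 3,
$$\mathbb E_{\mathbb Q_n}\big[\cos(xm_*)\exp(-x^2v_*/2)\big]\to\exp(-x^2/2)\qquad\text{for every real }x .$$
Together with the lower bound on $v_*$, this forces $v_*\to1$, and then $m_*\to0$, in $\mathbb Q_n$-probability. The same limits hold under $\mathbb S_{n,r}$.

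Under $\mathbb S_{n,r}$ and given $\theta$, the variable $m_*/v_*$ is centered normal with variance $\|(I-uu^\top)T_\theta^{-1}u\|^2$. Hence $T_\theta^{-1}u-u\to0$, and so $u^\top T_\theta u\to1$, in probability. But (S.1) and (S.11) give
$$u^\top T_\theta u=1+o(1)+\|G^{1/2}A_2V^\top P^*g\|^2 .$$
The bounded random variable $\|A_2V^\top P^*g\|^2$ therefore has mean tending to zero. Since $\sqrt nA_2$ is uniform on a fixed Frobenius ball, this mean is a positive constant times $n^{-1}\|V^\top P^*g\|^2$. Thus $\eta_n\to0$. ∎

The remaining remarks verify and interpret the conditions.

**Remark S.7.** *The Matérn case satisfies (C).*

*Proof.* Let the decay range over $[\psi_-,\psi_+]$. Take $\rho=\rho_{\psi_-}$ and $c_\psi=(\psi/\psi_-)^\nu$. The spectral density of $c_\psi^{-2}\rho_\psi$ is a fixed constant times $(\psi^2+\|\xi\|^2)^{-\nu-d/2}$. Hence
$$(\psi_-/\psi_+)^{2\nu+d}I\preceq G_{\psi_+}\preceq G_\psi\preceq I .$$
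On a bounded set with $d\le3$, Matérn laws with the same smoothness and the same value of variance times $\psi^{2\nu}$ are equivalent (Zhang 2004, Theorem 2). By the Feldman–Hájek theorem, $\Delta=I-G_{\psi_+}$ is Hilbert–Schmidt. ∎

**Remark S.8.** *In the Matérn case, suppose that a fixed cube $B\subset\mathcal D$ can, for all large $n$, be tiled by equal cubes of side $h\le n^{-1/(2\nu+d)}$, each containing at least $cnh^d$ points of every $\mathcal S_i$. Then (D2) holds. This is almost surely so for i.i.d. locations and recording patterns if each outcome is recorded with intensity bounded below on $B$.*

*Proof.* Take $\mu$ to be Lebesgue measure on $B$. The restriction of $H$ to $B$ is the Sobolev space of order $\nu+d/2$. Hence $\mu_l\asymp l^{-(2\nu+d)/d}$ (Edmunds and Triebel 1996, Section 3.3.4).

For a set $\mathcal S\subset B$ with fill distance $O(h)$ and small $h$, Arcangéli, López de Silanes and Torrens (2007, Theorem 4.1) give
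$$\int_Bu^2\lesssim h^{2\nu+d}\|u\|_H^2+h^d\sum_{s\in\mathcal S}u(s)^2 .$$
Average this over $\lceil cnh^d\rceil$ disjoint subsets of $\mathcal S_i$, each with one point per tile. The result is (D2).

For random designs, take $h\asymp n^{-1/(2\nu+d)}$. The expected count per tile is then a positive power of $n$, and Chernoff's bound and the Borel–Cantelli lemma apply. ∎

**Remark S.9.** *Let $\mathcal N$ consist of those $b$ for which some $h\in H^{q_0}$ makes the recorded entries of $\beta^\top x(s_l)-Uh(s_l)$, $l\ge1$, square summable. Then $a^\top J^{-1}a\to0$ if and only if $a\perp\mathcal N$.*

*Proof.* Since $C_0\asymp I+PUU^\top P^*$,
$$b^\top Jb\asymp\min_h\{\|h\|^2+\|Xb-PUh\|^2\}.$$
By weak compactness of the minimizers and Fatou's lemma, this stays bounded exactly when $b\in\mathcal N$. The compact sets $\{b^\top Jb\le1\}$ therefore decrease to a set that spans $\mathcal N$. The maximum of $a^\top b$ over the $n$th set is $(a^\top J^{-1}a)^{1/2}$, which gives the claim. ∎

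**Remark S.10.** If $\Sigma$ is constrained to be diagonal, restrict $t$ accordingly. The proofs are unchanged, and only the entries $i=j$ occur in the conclusions.

The conjugate models of Zhang and Banerjee (2020) have covariance $\Sigma\otimes\mathcal K$, where $\mathcal K$ is known and is a correlation matrix plus a positive multiple of $I$. Delete $A$, $M$ and the $\psi$'s from the proofs, and let $L(\Sigma)$ be the recorded part of $\Sigma\otimes\mathcal K$. Then $T_\theta=\tilde L(\Sigma)$, Lemma S.3 concerns only ellipsoids, and Lemma S.4 needs only its first family of contrasts and Step 2. Thus Theorem III.1(a) and the exact rate $\tau_{ij}$ hold for these models with any misalignment.

For complete data, $\tau_{ij}\asymp n^{-1/2}$ and $J$ is the Kronecker product of $\Sigma_0^{-1}$ with their information matrix. This recovers their criterion in probability.

## S.2. Details for the examples in Section IV

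**Example 1.** Remark S.8 gives (D2) almost surely. Let $b\in\mathcal N$, with associated function $h$. Since $h$ is continuous and the locations are dense, outcome 2 forces $h=\sqrt2\,\beta_2x$ on both open halves of the square. Continuity across the dividing line gives $\beta_2=0$ and $h=0$. Outcome 1 then gives $\beta_1=0$. Thus $\mathcal N=\{0\}$, and Theorem III.1 gives consistency.

For outcome 1 alone, $x\equiv1$ at its locations, and constants belong to $H$. So $\mathcal N=\mathbb R$, and Theorem III.1 with $q=1$ gives inconsistency.

**Example 2.** Under $\mathbb P_0$, the processes $V^\top y(\cdot)$ and $U^\top\Sigma_0^{-1}y(\cdot)$ are independent. Their mean parameters vary freely, and the first has no spatial component. The oracle estimator of $\beta v$ is therefore ordinary least squares applied to $v^\top y$. Writing $\mathbf x$ for the covariate vector and $\mathcal S$ for the locations,
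$$\sigma_n^2=\frac{v^\top\Sigma_0v}{\|\mathbf x\|^2},\qquad\eta_n=\frac{\mathbf x^\top\rho(\mathcal S,\mathcal S)\mathbf x}{n\|\mathbf x\|^2\,v^\top\Sigma_0v}.$$
Apply the strong law for V-statistics. For an indicator covariate, $\eta_n$ has a positive limit because $\rho>0$. For bounded, centered, nondegenerate i.i.d. covariates, the limit is zero. Theorems III.1 and III.2 give the stated conclusions.

**Example 3.** Write $\Lambda=(\lambda_1,\lambda_2)$, and suppose that the true $\lambda_2$ is nonzero. If $b\in\mathcal N$, the odd locations force $h(0)=0$, and the even locations then force $b=0$. So $\lambda_{\min}(J)\to\infty$. Clearly every $n_{ij}\to\infty$.

Following Doob (1949), draw the parameters from the prior and the data from the model. For real $c$, consider the transformation
$$\lambda_1\mapsto\lambda_1+c,\qquad\beta_1\mapsto\beta_1-cf(0),\qquad\epsilon_1(s_l)\mapsto\epsilon_1(s_l)-c\{f(s_l)-f(0)\}.$$
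It leaves all the data unchanged. Since $\sum_l\mathbb E\{f(s_l)-f(0)\}^2<\infty$, the shift in the noise is almost surely square summable. Conditionally on $f$ and $\Sigma$, the transformation is a translation. It preserves null sets, by the Cameron–Martin theorem and positivity of the prior density.

The martingale $\mathbb E(\arctan\beta_1\mid Y)$ converges almost surely to a function of the data. Let $\mathcal F$ be the event that $f(0)\ne0$ and that this limit equals $\arctan\beta_1$. The images of $\mathcal F$ for different values of $c$ are disjoint. Uncountably many disjoint events cannot all have positive probability, so $\mathcal F$ is null.

At almost every parameter value where the posterior of $\beta_1$ is consistent, $\mathcal F$ has conditional probability one. These parameter values therefore form a null set. ∎
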